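\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[bookmarks=false]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle\langle #1,#2\rangle\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\err}{err}
\newcommand{\tn}{\mathrm{tr}}
\newcommand{\op}{\mathrm{op}}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Property}

\title{Optimal Structured Matrix Recovery under Unitarily Invariant Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
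\maketitle

\begin{abstract}
Guarantees for structured matrix recovery are usually proved for Gaussian or sub-Gaussian measurements and expressed through Gaussian widths. We ask what the best possible measurements achieve. For every pair of unitarily invariant norms on $d\times p$ matrices ($d\le p$), one describing the structure and one the loss, and for every $n\le dp/2$, we determine up to absolute constants the smallest worst-case error of recovery from $n$ exact linear measurements. Equivalently, we determine the corresponding Gelfand widths. The answer is a min-max formula over two vectors in $\R^d$, and it contains a term that the Gaussian width does not capture. The optimum is attained by norm minimization when the measurements are random sums of Kronecker products. Gaussian measurements are optimal for Schatten and spectral $k$-support norms. In general they lose a factor of order at most $(n/p)^{1/4}$, and they lose this much for Ky Fan norms. One fixed design is within a factor of order $\sqrt{\log(n/p)}$ of optimal for all pairs of norms and all levels of bounded noise, and this factor cannot be improved.
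\end{abstract}

\section{Introduction}
\label{sec:intro}
Recovering a structured matrix from few observations is a basic task in collaborative filtering, imaging and quantum tomography. In the linear model, an unknown $\Theta^*\in\R^{d\times p}$ with $d\le p$ is observed through
\begin{equation}
\label{eq:model}
y_i=\ip{X_i}{\Theta^*}+\omega_i,\qquad i=1,\dots,n,
\end{equation}
where $\ip{A}{B}=\Tr(A^TB)$. The structure of $\Theta^*$ is expressed by a small value of a norm $R(\cdot)$. If the noise satisfies $\|\omega\|_2\le\epsilon\sqrt n$, the standard estimator is
\begin{equation}
\label{eq:est}
\hat\Theta\in\argmin_{\Theta\in\R^{d\times p}}\ R(\Theta)\quad\text{s.t.}\quad
\frac1n\sum_{i=1}^n\big(y_i-\ip{X_i}{\Theta}\big)^2\le\epsilon^2 .
\end{equation}

The trace norm was the first case to be understood \cite{refp10,capl11}, and general norms were then analyzed by means of the Gaussian width \cite{crpw12}. Chen and Banerjee \cite{chba16} studied the generalized Dantzig selector, which coincides with \eqref{eq:est} for exact data and zero tuning parameters. They singled out the \emph{unitarily invariant} norms, a class that includes the Schatten, Ky Fan and spectral $k$-support norms. For sub-Gaussian measurements, they bounded the error in terms of simple features of the underlying vector norm. Their analysis leads to two questions. What is the smallest possible error for a given unitarily invariant norm? And do Gaussian measurements always achieve it?

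For exact data, the first question asks for a Gelfand width \cite{dono06,fora13}. Following the work of Kashin and of Garnaev and Gluskin on $\ell_q$ balls \cite{kash77,gagl84}, these widths have been computed for Schatten norms in most ranges of the parameters \cite{cade97,chku15,hipv21,prst22}. Unitarily invariant \emph{losses} have been studied for particular structures such as sparsity and low rank \cite{mawu15,xia14}. Regarding the second question, Gaussian measurements can be far from optimal for ellipsoids \cite{hknpu21}, where it pays to measure along the long axes. The ball of a unitarily invariant norm has no such preferred axes. To our knowledge, neither question has been answered for general unitarily invariant norms.

In this work we answer both. Let $R=f\circ\sigma$ and $S=g\circ\sigma$ be unitarily invariant norms, where $\sigma(\cdot)$ is the vector of singular values and $f,g$ are symmetric gauge functions on $\R^d$. Define the optimal error for exact data by
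\[
\err_n(R,S)=\inf_{X_1,\dots,X_n}\ \inf_{\phi:\R^n\to\R^{d\times p}}\ \sup_{R(\Theta^*)\le1}S\big(\phi(y)-\Theta^*\big).
\]
For $x,z\in\R^d$, let $x\star z\in\R^d$ list the $d$ largest of the $d^2$ products $|x_kz_i|$. With $\delta=n/(dp)$ and $\one=(1,\dots,1)^T$, we prove that for all $1\le n\le dp/2$,
\begin{equation}
\label{eq:main}
\err_n(R,S)\ \asymp\ \min_{\|z\|_2^2\le\delta}\ \max_{x\ne0}\
\frac{g(x)}{f(x)+f(x\star z)+\sqrt{\delta/d}\,f(\one)\,\|x\|_2}.
\end{equation}
The implied constants are absolute, and there is no assumption on the two norms or on the ratio $p/d$.

Gaussian measurements achieve the value at $z=0$, and the last term of the denominator is the one governed by the Gaussian width. The term $f(x\star z)$ plays no role for Schatten norms, but for other norms it changes the rate by a power of the dimension. For example, let $p=d$ and $n=d^{5/3}$, let $R$ be the sum of the $d^{2/3}$ largest singular values, and let $S$ be the Frobenius norm. With Gaussian measurements, no decoder improves on the estimate $\hat\Theta=0$ by more than a constant factor. The optimal error is smaller by a factor of order $d^{1/6}/\sqrt{\log d}$.

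The vector $z$ has a simple meaning. To hide a rank-one matrix from the measurements, one adds a correction of Frobenius norm about $\sqrt\delta$, and $z$ describes the singular values of this correction. We show that every design has such a profile, and that every profile is realized by maps of the form $\Theta\mapsto\sum_{i\le t}A_i\Theta A_i'^T$. Maps with $t=1$ were used for sketching in \cite{dsbn15}. Our analysis for larger $t$ is a matrix counterpart of the collision argument for expander graphs in \cite{bgiks08}, and it has to work in all orthonormal bases at once. The lower bound uses a moment inequality of Bandeira, Boedihardjo and van Handel \cite{bbvh23}. Before applying it we discard directions of large variance, a device due to Bansal, Jiang and Meka \cite{bajm23}.

Section~\ref{sec:det} reduces recovery to two deterministic conditions, and Section~\ref{sec:prelim} collects the probabilistic tools. Section~\ref{sec:main} proves \eqref{eq:main} and its consequences for Gaussian measurements and for noise. Section~\ref{sec:ex} evaluates the formula for specific norms, and Section~\ref{sec:conc} concludes.

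\section{Deterministic Recovery Guarantees}
\label{sec:det}
Throughout, $d\le p$, $N=dp$, $1\le n\le N/2$ and $\delta=n/N$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. Singular values are sorted in descending order. We write $\|x\|_{(j)}$ for the sum of the $j$ largest absolute entries of a vector, and $\|\Theta\|_{(j)}=\|\sigma(\Theta)\|_{(j)}$ for the Ky Fan norm. The unit ball of $R$ is $\Omega_R$. A \emph{design} is a collection $\bX=\{X_i\}_{i=1}^n$, and we put
\[
\|\Delta\|_{\bX}^2=\frac1n\sum_{i=1}^n\ip{X_i}{\Delta}^2,\qquad
\ker\bX=\{\Delta:\|\Delta\|_\bX=0\},\qquad
\Psi(\bX)=\sup_{0\ne\Delta\in\ker\bX}\frac{S(\Delta)}{R(\Delta)}.
\]
We use the following standard facts \cite[Chapter IV]{bhat97}.

\begin{lemm}
\label{lem:kyfan}
The dual norm of $f\circ\sigma$ is $f^*\circ\sigma$. If $\|x\|_{(j)}\le\sum_a\|x^{(a)}\|_{(j)}$ for all $j\le d$, then $f(x)\le\sum_af(x^{(a)})$. In particular, $f(\one)\|x\|_1/d\le f(x)$.
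\end{lemm}

\begin{defn}
The set of \emph{profiles} is $\cZ=\{z\in\R^d: z_1\ge\dots\ge z_d\ge0,\ \|z\|_2^2\le\delta\}$. For any $z\in\R^d$, let
\[
f_z(x)=f(x)+f(x\star z)+\sqrt{\delta/d}\,f(\one)\|x\|_2,\qquad
\Gamma(z)=\max_{x\ne0}\frac{g(x)}{f_z(x)}.
\]
\end{defn}

The right-hand side of \eqref{eq:main} is $\min_{z\in\cZ}\Gamma(z)$. The first assertion of the next theorem is the usual link between recovery and widths \cite{dono06,fora13}. The second identifies the conditions that we will verify.

\begin{theo}
\label{theo:det}
For exact data and a given design $\bX$, every decoder has worst-case error at least $\Psi(\bX)$ on $\Omega_R$, and \eqref{eq:est} with $\epsilon=0$ satisfies $S(\hat\Theta-\Theta^*)\le2\Psi(\bX)R(\Theta^*)$. Suppose moreover that for every $\Delta\in\R^{d\times p}$, with $\sigma=\sigma(\Delta)$,
\begin{align}
\|\sigma\star z\|_{(j)}&\le K\|\sigma\|_{(j)}+K\sqrt{\delta j}\,\|\Delta\|_\bX\qquad\text{for all }j\le d,\label{eq:A}\\
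\sqrt{\delta d}\,\|\sigma\|_2&\le K\|\sigma\|_1+K\sqrt{\delta d}\,\|\Delta\|_\bX.\label{eq:B}
\end{align}
Then $\Psi(\bX)\le(1+2K)\Gamma(z)$ for all unitarily invariant $R$ and $S$.
\end{theo}

\begin{proof}
If $\Delta\in\Omega_R\cap\ker\bX$, then $\Delta$ and $-\Delta$ produce the same data, so any decoder errs by at least $S(\Delta)$ on one of them. The error of \eqref{eq:est} lies in $\ker\bX$ and has $R$-norm at most $2R(\Theta^*)$. This proves the first assertion.

For $\Delta\in\ker\bX$, Lemma~\ref{lem:kyfan} and the two conditions give
\[
f(\sigma\star z)\le Kf(\sigma),\qquad
\sqrt{\delta/d}\,f(\one)\|\sigma\|_2\le Kf(\one)\|\sigma\|_1/d\le Kf(\sigma).
\]
Hence $g(\sigma)\le\Gamma(z)f_z(\sigma)\le(1+2K)\Gamma(z)f(\sigma)$.
\end{proof}

Thus $\err_n(R,S)$ is within a factor of $2$ of $\inf_\bX\Psi(\bX)$, which is the Gelfand width of $\Omega_R$ in the norm $S$. Deterministic adaptive schemes obey the same lower bound, as one sees by considering the measurements they choose when all answers are zero.

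\section{Background and Preliminaries}
\label{sec:prelim}
We need Gordon's inequality, bounds on the Ky Fan norms of Gaussian matrices with correlated entries, and a net for orthonormal frames.

\subsection{Gaussian width}
An $L$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\P(F>\E F+uL)\le e^{-u^2/2}$. An $m_1\times m_2$ matrix $G$ with i.i.d.\ $N(0,1)$ entries has $\E\|G\|_\op\le\sqrt{m_1}+\sqrt{m_2}$. Up to a constant factor, the same bound holds for independent centered entries bounded by $1$. See \cite{vers12} for these facts.

The Gaussian width of $\mathcal A\subseteq\R^{d\times p}$ is $w(\mathcal A)=\E\sup_{\Delta\in\mathcal A}\ip{G}{\Delta}$. Let $\mathcal A$ lie in the Frobenius unit sphere, and let $G_1,\dots,G_m$ be independent standard Gaussian matrices. Gordon's inequality \cite{gord88} states that, with probability at least $1-e^{-u^2/2}$,
\begin{equation}
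\label{eq:gordon}
\inf_{\Delta\in\mathcal A}\Big(\sum_{i\le m}\ip{G_i}{\Delta}^2\Big)^{1/2}\ge\sqrt{m-1}-w(\mathcal A)-u.
\end{equation}

Since $f^*(\one)\|G\|_\tn/d\le R^*(G)\le f^*(\one)\|G\|_\op$ and $f^*(\one)=d/f(\one)$, we have $w(\Omega_R)\asymp d\sqrt p/f(\one)$. The last term of $f_z(x)$ is therefore of order $\sqrt n\,\|x\|_2/w(\Omega_R)$.

\subsection{Gaussian random matrices}
Let $Y=\sum_i\gamma_iY_i$ with i.i.d.\ $\gamma_i\sim N(0,1)$ and fixed matrices $Y_i$. Define
\[
\varsigma(Y)^2=\max\big\{\|\E YY^T\|_\op,\ \|\E Y^TY\|_\op\big\},\qquad
\nu(Y)=\sup_{\|a\|_2\le1}\Big\|\sum_ia_iY_i\Big\|_F .
\]
Thus $\nu(Y)^2$ is the operator norm of the covariance matrix of the entries of $Y$.

\begin{prop}
\label{prop:bbvh}
If $Y$ is $d\times p$, then for every integer $q\ge1$,
\[
\big(\E\Tr (YY^T)^q\big)^{1/2q}\le C(d+p)^{1/2q}\big(\varsigma(Y)+q^{3/2}\nu(Y)\big).
\]
\end{prop}

\begin{proof}
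By \cite[Theorem 2.7 and Lemma 2.5]{bbvh23}, a centered self-adjoint Gaussian matrix $H$ of size $m$ satisfies
\[
\big(\tfrac1m\E\Tr H^{2q}\big)^{1/2q}\le2\varsigma(H)+Cq^{3/4}\sqrt{\varsigma(H)\nu(H)}.
\]
Apply this to the self-adjoint dilation of $Y$ and use $2\sqrt{ab}\le a+b$.
\end{proof}

\begin{prop}
\label{prop:kyfan}
If $Y$ is $d\times p$, then for every $j\le d$,
\[
\E\|Y\|_{(j)}\le C\Big(\big\|(\E YY^T)^{1/2}\big\|_{(j)}+\big\|(\E Y^TY)^{1/2}\big\|_{(j)}+j\,\nu(Y)\log^{3/2}(ep/j)\Big).
\]
\end{prop}

\begin{proof}
Let $\Sigma$ be the sum of the first two terms in the parentheses. Let $P$ and $P'$ project onto $j$ leading eigenvectors of $\E YY^T$ and $\E Y^TY$, respectively. Concavity of $M\mapsto\Tr M^{1/2}$ gives $\E\|PY\|_\tn+\E\|YP'\|_\tn\le\Sigma$. The remaining block $Y_0=(I-P)Y(I-P')$ has $\varsigma(Y_0)\le\Sigma/j$ and $\nu(Y_0)\le\nu(Y)$. By H\"older's inequality,
\[
\|Y_0\|_{(j)}\le j^{1-1/2q}\big(\Tr(Y_0Y_0^T)^q\big)^{1/2q}.
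\]
Now apply Property~\ref{prop:bbvh} with $q=\lceil\log(ep/j)\rceil$.
\end{proof}

\begin{prop}
\label{prop:simul}
Let $Y$ have any size, and let $b_1,\dots,b_d>0$ satisfy $b_j\ge\E\|Y\|_{(j)}+j\nu(Y)$. Then $\E\max_{j\le d}\big(\|Y\|_{(j)}/b_j\big)^2\le C$.
\end{prop}

\begin{proof}
The norm $\|Y\|_{(j)}$ is a $\sqrt j\,\nu(Y)$-Lipschitz function of $(\gamma_i)$. So it exceeds $(1+u)b_j$ with probability at most $e^{-u^2j/2}$. Sum over $j$ and integrate over $u\ge1$.
\end{proof}

\subsection{Nets of orthonormal frames}
A \emph{frame} is an orthonormal sequence $u_1,\dots,u_d\in\R^D$, where $D\ge d$. We need a net in which short initial segments take few values.

\begin{lemm}
\label{lem:net}
For $\eta\in(0,1)$ there is a finite set $\mathcal F$ of frames with the following two properties. For every frame $(u_k)$, some $(\tilde u_k)\in\mathcal F$ satisfies $\|u_k-\tilde u_k\|_2\le\eta$ for all $k$. For every $m\le d$, the segment $(\tilde u_1,\dots,\tilde u_m)$ takes at most $e^{C_\eta mD}$ values on $\mathcal F$, where $C_\eta$ depends only on $\eta$.
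\end{lemm}

\begin{proof}
Round the entries of $U=[u_1,\dots,u_d]$ to neighboring multiples of $c\eta^2/\sqrt D$, independently and without bias. For small $c$, some outcome $\hat U$ satisfies $\|\hat U-U\|_\op\le\eta^2/4$. Each column $\hat u_k$ is a lattice point of norm at most $2$. By a volume bound, there are at most $e^{C_\eta D}$ such points.

Let $(\tilde u_k)$ be the Gram--Schmidt orthonormalization of $(\hat u_k)$, and let $\mathcal F$ consist of all frames so obtained. The first $m$ vectors depend only on $\hat u_1,\dots,\hat u_m$, which gives the count. The number $\langle\tilde u_k,\hat u_k\rangle$ is the distance from $\hat u_k$ to the span of its predecessors, so it is at least $\sigma_d(\hat U)\ge1-\eta^2/4$. Hence $\langle\tilde u_k,u_k\rangle\ge1-\eta^2/2$, that is, $\|u_k-\tilde u_k\|_2\le\eta$.
\end{proof}

\section{Error Bounds with Optimal Measurements}
\label{sec:main}
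The following theorem is our main result. Together with Theorem~\ref{theo:det}, parts (a) and (b) prove \eqref{eq:main} and show that the estimator \eqref{eq:est} attains it.

\begin{theo}
\label{theo:main}
Let $d\le p$ and $1\le n\le dp/2$.
\begin{enumerate}
\item[(a)] For every $z\in\cZ$, with probability at least $1-e^{-d}$, the design of Definition~\ref{def:design} satisfies \eqref{eq:A} and \eqref{eq:B} with an absolute constant $K$. On this event, $\Psi(\bX)\le C\,\Gamma(z)$ for all unitarily invariant $R,S$.
\item[(b)] For every design $\bX$ there is $z\in\cZ$ such that $\Psi(\bX)\ge c\,\Gamma(z)$ for all unitarily invariant $R,S$.
\item[(c)] For each pair $R,S$, a design with i.i.d.\ standard Gaussian entries satisfies $\Psi(\bX)\asymp\Gamma(0)$ with probability at least $1-Ce^{-cp}$.
\end{enumerate}
\end{theo}

\subsection{Bounding the error of Kronecker-sum measurements}
\label{sec:upper}
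Fix $z\in\cZ$. Let $\cT$ be the set, possibly empty, of powers of two $t$ with $32/\delta\le t^2\le d$. For $t\in\cT$ put
\[
\beta_t=\max\{1/t,\ t\,z_{t^2}/5\},\qquad a_t=t\beta_t\ge1 .
\]
Since $z$ is sorted, $\frac34t^2z_{t^2}^2\le\sum_{t^2/4<i\le t^2}z_i^2$. Therefore
\begin{equation}
\label{eq:budget}
\sum_{t\in\cT}\beta_t^2\le\frac43\Big(\frac{\delta}{32}+\frac{\delta}{25}\Big)\le\frac\delta8 .
\end{equation}

\begin{defn}
\label{def:design}
For $t\in\cT$ and $i\le t$, draw independent matrices $A_{t,i}\in\R^{\lceil\beta_td\rceil\times d}$ with i.i.d.\ $N(0,1/d)$ entries and $A'_{t,i}\in\R^{\lceil\beta_tp\rceil\times p}$ with i.i.d.\ $N(0,1/p)$ entries. Let
\[
Q_t(\Theta)=\sum_{i=1}^tA_{t,i}\,\Theta\,A_{t,i}'^{\,T}.
\]
The \emph{Kronecker-sum design with profile $z$} measures every entry of $\sqrt{N/t}\,Q_t(\Theta)$ for every $t\in\cT$. The rest of its $n$ measurement matrices are independent standard Gaussian matrices.
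\end{defn}

As $\beta_td\ge1$, the maps $Q_t$ use at most $4N\sum_t\beta_t^2\le n/2$ measurements. Every $X_i$ satisfies $\E\|X_i\|_F^2=N$, as in the Gaussian case.

The key fact is that, for every frame, the vectors $A_{t,i}u_k$ with $k\le s_t$ are close to an orthogonal system, and the remaining vectors have little overlap with that system. The bound must hold on every initial segment of the frame and jointly over $t$. Given an integer $s_t\ge0$, let $J_{t,k}\in\R^{s_tt\times t}$ equal $e_k\otimes I_t$ if $k\le s_t$, and zero otherwise.

\begin{lemm}
\label{lem:key}
Let $D\ge d$, and let $A_{t,i}\in\R^{\lceil\beta_tD\rceil\times D}$, for $t\in\cT$ and $i\le t$, have i.i.d.\ $N(0,1/D)$ entries. With probability at least $1-e^{-d}/3$ the following holds. Take any frame $u_1,\dots,u_d\in\R^D$, any $j\le d$, and any integers $s_t\ge0$ with
\begin{equation}
\label{eq:st}
\max_t s_tt^2\le j,\qquad\sum_ts_tt^2\le2j .
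\end{equation}
Then there are matrices $O_t$, each with $s_tt$ orthonormal columns, such that the errors
\[
E_{t,k}=O_t^T\,[A_{t,1}u_k,\dots,A_{t,t}u_k]-\sqrt{\beta_t}\,J_{t,k}
\]
satisfy, for every $m\le d$,
\begin{equation}
\label{eq:collision}
\sum_{k\le m}\sum_{t}\|E_{t,k}\|_F^2\le\frac1{12}\sum_ta_t\min\{m,s_t\}+C\min\{m,j\}.
\end{equation}
\end{lemm}

\begin{proof}
\emph{Step 1: operator norms.} Stacking $A_{t,1},\dots,A_{t,t}$ vertically gives a Gaussian matrix with at most $2a_tD$ rows. There are at most $2\sqrt d$ matrices $A_{t,i}$ in all. So with probability at least $1-e^{-d}/6$,
\begin{equation}
\label{eq:opn}
\|A_{t,i}\|_\op\le C,\qquad\sum_{i\le t}\|A_{t,i}u\|_2^2\le Ca_t\|u\|_2^2\qquad\text{for all }t,\ i,\ u.
\end{equation}

\emph{Step 2: frames in the net.} Let $\eta$ be a small absolute constant, chosen in Step 3. Fix $(\tilde u_k)$ in the net $\mathcal F$ of Lemma~\ref{lem:net}, and fix $(s_t)$ satisfying \eqref{eq:st}. Apply Gram--Schmidt to the vectors $A_{t,i}\tilde u_l$, for $l\le s_t$ and $i\le t$, in the lexicographic order of $(l,i)$. They are almost surely linearly independent, because $s_tt\le d/t\le\beta_tD$. Let $O_t$ have the resulting columns $o_{t,l,i}$.

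For $m\le d$, define a linear map $\mathcal E_m$ on $\R^D$ by its coordinates
\[
(\mathcal E_mu)_{t,l,i,i'}=\langle o_{t,l,i},A_{t,i'}u\rangle-\sqrt{\beta_t}\,1_{\{i=i'\}}\langle\tilde u_l,u\rangle,
\qquad l\le\min\{m,s_t\},\quad i,i'\le t.
\]
There are at most $2d$ coordinates. Extend $\tilde u_1,\dots,\tilde u_m$ to an orthonormal basis of $\R^D$. The images of the basis vectors under the matrices $A_{t,i'}$ are independent Gaussian vectors. By the Bartlett (QR) decomposition, the matrix of $\sqrt D\,\mathcal E_m$ in this basis has independent entries. The entry in row $(t,l,i,i')$ and column $k$ is
\begin{itemize}
\item zero, if $(k,i')$ precedes $(l,i)$;
\item standard Gaussian, if $(k,i')$ follows $(l,i)$;
\item distributed as $\chi_q-\sqrt{\beta_tD}$ with $q=\lceil\beta_tD\rceil-h+1$, if $(k,i')=(l,i)$ is the $h$-th pair.
\end{itemize}
An entry of the last kind has second moment at most $2\E(\chi_q-\sqrt q)^2+2|q-\beta_tD|\le6h$. These entries therefore contribute at most $6D^{-1}\sum_t(t\min\{m,s_t\})^2\le12m$ to $\E\|\mathcal E_m\|_F^2$. The Gaussian part of $\mathcal E_m$ has expected operator norm at most $1+\sqrt2$, since filling its zeros with independent Gaussian entries can only increase that expectation.

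Let $F_m$ be the supremum of $\|\mathcal E_mW\|_F$ over $W\in\R^{D\times m}$ with orthonormal columns. The preceding bounds give $\E F_m\le6\sqrt m$. Represent each $\chi_q$ as the norm of a Gaussian vector. Then $F_m$ is a $D^{-1/2}$-Lipschitz function of standard Gaussian variables, and
\[
\P\big(F_m>(6+u)\sqrt m\big)\le e^{-u^2mD/2}.
\]
The map $\mathcal E_m$ depends on our choices only through $(\tilde u_1,\dots,\tilde u_m)$ and $(\min\{m,s_t\})_t$. These take at most $e^{C_\eta mD}(m+1)^{|\cT|}\le e^{(C_\eta+1)mD}$ values. By a union bound, with probability at least $1-e^{-d}/6$, we have $F_m^2\le C_\eta'm$ for all $m$ and all choices.

\emph{Step 3: arbitrary frames.} Given $(u_k)$, take its approximation $(\tilde u_k)\in\mathcal F$ and the corresponding $O_t$. Fix $m$, and let $k\le m$. We split the rows $(l,i)$ of $E_{t,k}$ into two groups.

If $l\le m$, the entry in column $i'$ equals
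\[
(\mathcal E_mu_k)_{t,l,i,i'}+\sqrt{\beta_t}\,1_{\{i=i'\}}\langle\tilde u_l-u_l,u_k\rangle .
\]
By Bessel's inequality, the squares of all these entries sum to at most $2F_m^2+2\eta^2\sum_ta_t\min\{m,s_t\}$.

If $l>m$, then $s_t>m$, and $o_{t,l,i}$ is orthogonal to $A_{t,i'}\tilde u_k$. The entry thus equals $\langle o_{t,l,i},A_{t,i'}(u_k-\tilde u_k)\rangle$. By Bessel's inequality and \eqref{eq:opn}, the squares of these entries sum to at most $C\eta^2\sum_{t:\,s_t>m}a_tm$.

For a small enough absolute $\eta$, these two estimates prove \eqref{eq:collision} when $m\le j$. When $m>j$, we use \eqref{eq:opn} and $a_t\le t$ directly:
\[
\sum_{k\le d}\sum_t\|E_{t,k}\|_F^2\le2\sum_t\Big(\sum_{i\le t}\|O_t^TA_{t,i}\|_F^2+a_ts_t\Big)\le C\sum_ts_tt^2\le Cj.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}(a)]
We begin with \eqref{eq:B}. The set $\mathcal A=\{\Delta:\|\Delta\|_F=1,\ \|\Delta\|_\tn\le\sqrt{\delta d}/10\}$ is empty unless $n\ge100p$. In that case $w(\mathcal A)\le\sqrt n/5$. Apply \eqref{eq:gordon} with $u=0.3\sqrt n$ to the Gaussian measurements, of which there are at least $n/2$. With probability at least $1-e^{-4p}$, we get $\|\Delta\|_\bX\ge1/5$ on $\mathcal A$. This gives \eqref{eq:B} with $K=10$.

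For \eqref{eq:A}, assume that the conclusion of Lemma~\ref{lem:key} holds for both $(A_{t,i})$ and $(A'_{t,i})$. Fix $j$ and a singular value decomposition $\Delta=\sum_{k\le d}\sigma_ku_kv_k^T$. Choose integers $i_k\ge0$ with $\sum_ki_k=j$ and $\|\sigma\star z\|_{(j)}=\sum_k\sigma_k\|z\|_{(i_k)}$.

Let $t_0$ be the least power of two with $t_0^2\ge32/\delta$. The entries of $z$ with index below $t_0^2$ sum to at most $t_0\sqrt\delta\le12$. For $t\in\cT$, those with index in $[t^2,4t^2)$ sum to at most $3t^2z_{t^2}\le15a_t$. The numbers $s_t=|\{k:i_k\ge t^2\}|$ satisfy \eqref{eq:st}, and
\begin{equation}
\label{eq:dyadic}
\|\sigma\star z\|_{(j)}\le12\|\sigma\|_{(j)}+15\sum_ta_t\|\sigma\|_{(s_t)}.
\end{equation}

Take $O_t,E_{t,k}$ for the frame $(u_k)$, and $O_t',E_{t,k}'$ for the frame $(v_k)$. Since $\beta_t\|J_{t,k}\|_F^2=a_t1_{\{k\le s_t\}}$,
\begin{align*}
\Tr\big(O_t^TQ_t(\Delta)O_t'\big)
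&=\sum_k\sigma_k\ip{\sqrt{\beta_t}J_{t,k}+E_{t,k}}{\sqrt{\beta_t}J_{t,k}+E'_{t,k}}\\
&\ge\tfrac12a_t\|\sigma\|_{(s_t)}-\tfrac32\sum_k\sigma_k\big(\|E_{t,k}\|_F^2+\|E'_{t,k}\|_F^2\big).
\end{align*}
Multiply \eqref{eq:collision} by $\sigma_m-\sigma_{m+1}\ge0$, with $\sigma_{d+1}=0$, and sum over $m$. This yields
\[
\sum_k\sigma_k\sum_t\|E_{t,k}\|_F^2\le\frac1{12}\sum_ta_t\|\sigma\|_{(s_t)}+C\|\sigma\|_{(j)},
\]
and likewise for $E'$. Consequently,
\[
\frac14\sum_ta_t\|\sigma\|_{(s_t)}\le C\|\sigma\|_{(j)}+\sum_t\sqrt{s_tt}\,\|Q_t(\Delta)\|_F
\le C\|\sigma\|_{(j)}+\sqrt{2j}\,\Big(\sum_t\frac{\|Q_t(\Delta)\|_F^2}{t}\Big)^{1/2}.
\]
The last sum is at most $\delta\|\Delta\|_\bX^2$. Together with \eqref{eq:dyadic}, this proves \eqref{eq:A}. The three failure probabilities add up to at most $e^{-d}$.
\end{proof}

\subsection{Bounding the error of arbitrary measurements from below}
\label{sec:lower}
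We will map a random matrix with prescribed spectrum into $\ker\bX$. The orthogonal projection is unsuitable, because the correction it makes may concentrate on a few rows or columns. Our first lemma supplies a balanced substitute.

Identify $\R^{d\times p}$ with $\R^d\otimes\R^p$. For an operator $T$ on this space, let $\Tr_2T\in\R^{d\times d}$ and $\Tr_1T\in\R^{p\times p}$ be its partial traces.

\begin{lemm}
\label{lem:balance}
For every design $\bX$ there are operators $0\preceq\Pi\preceq I$ and $0\preceq T\preceq I$ on $\R^{d\times p}$ such that
\begin{enumerate}
\item[(i)] the range of $\Pi$ lies in $\ker\bX$, and $\Tr\Pi\ge0.3N$;
\item[(ii)] $\Pi+T$ is a contraction in every unitarily invariant norm;
\item[(iii)] $\Tr_2T\preceq20\delta p\,I_d$ and $\Tr_1T\preceq20\delta d\,I_p$.
\end{enumerate}
\end{lemm}

\begin{proof}
Let $P$ and $P'$ be orthogonal projections on $\R^d$ and $\R^p$, of ranks at least $0.9d$ and $0.9p$. Let $\Pi$ be the orthogonal projection onto the intersection of $\ker\bX$ with the range of $P\otimes P'$. Then $T=P\otimes P'-\Pi$ is a projection of rank at most $n$. The pair $(\Pi,T)$ satisfies (i) and (ii), and so does every pair in the closed convex hull $\mathcal C$ of all such pairs.

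Let $\rho,\rho'$ be positive semidefinite with $\Tr\rho=d$ and $\Tr\rho'=p$. Their spectral projections for the interval $[0,10]$ are admissible choices of $P$ and $P'$. For this choice,
\[
\Tr\big[T(\rho\otimes I+I\otimes\rho')\big]\le20n .
\]
The left side is linear in $T$ and in $(\rho,\rho')$, and both range over compact convex sets. By the minimax theorem, a single pair in $\mathcal C$ satisfies this inequality for all $\rho,\rho'$. That is, $d\|\Tr_2T\|_\op+p\|\Tr_1T\|_\op\le20n$, which implies (iii).
\end{proof}

The next lemma produces the profile. For $x,z\in\R^d$ and $j\le d$, write
\[
B_j(x,z)=\|x\|_{(j)}+\|x\star z\|_{(j)}+j\sqrt{\delta/d}\,\|x\|_2 .
\]
By Lemma~\ref{lem:kyfan}, every $Y\in\R^{d\times p}$ satisfies
\begin{equation}
\label{eq:dom}
R(Y)\le f_z(x)\,\max_{j\le d}\frac{\|Y\|_{(j)}}{B_j(x,z)} .
\end{equation}

\begin{lemm}
\label{lem:profile}
Let $\Lambda$ be a linear map from $\R^d$ to a space of matrices, with
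\[
\|\Lambda(u)\|_F^2\le\delta\|u\|_2^2\quad\text{for all }u,\qquad\sum_{i\le d}\Lambda(e_i)\Lambda(e_i)^T\preceq\delta I .
\]
Let $u_1,\dots,u_d$ be i.i.d.\ $N(0,I_d/d)$. There is $z\in\cZ$ such that, for every nonzero $x$ with $x_1\ge\dots\ge x_d\ge0$, the matrix $W=[x_1\Lambda(u_1),\dots,x_d\Lambda(u_d)]$ satisfies
\[
\E\max_{j\le d}\Big(\frac{\|W\|_{(j)}}{B_j(x,z)}\Big)^2\le C .
\]
\end{lemm}

\begin{proof}
Put $\psi(\lambda)=\min\{\lambda,\lambda^4\}$ and
\[
\varphi(\xi)=\E\sum_i\psi\big(\sigma_i(\Lambda(u_1))/\xi\big),\qquad
z_i=\sup\{\xi>0:\varphi(\xi)\ge i\}\quad(i\le d),
\]
with $\sup\emptyset=0$. The function $\varphi$ is nonincreasing, and $\int_0^\infty2\xi\,\psi(\lambda/\xi)\,d\xi=3\lambda^2$. Hence
\[
\|z\|_2^2=\int_0^\infty2\xi\,|\{i:z_i>\xi\}|\,d\xi\le\int_0^\infty2\xi\,\varphi(\xi)\,d\xi\le3\delta .
\]
It suffices to prove the claim for this $z$, since dividing $z$ by $\sqrt3$ changes only the constant.

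Write $B_j=B_j(x,z)$. The Gaussian matrix $W$ has $\nu(W)\le x_1\sqrt{\delta/d}\le B_j/j$. By Property~\ref{prop:simul}, we need only show that $\E\|W\|_{(j)}\le CB_j$ for each fixed $j$.

Let $U=[u_1,\dots,u_d]$. Then $[\Lambda(u_1),\dots,\Lambda(u_d)]=[\Lambda(e_1),\dots,\Lambda(e_d)](U\otimes I)$. So the blocks of $W$ with $k>j$ form a matrix of operator norm at most $x_j\sqrt\delta\,\|U\|_\op$. They contribute at most $2jx_j\le2B_j$ to $\E\|W\|_{(j)}$.

For the other blocks, set $\theta=2B_j/j$ and $m_k=|\{i:x_kz_i\ge\theta\}|$. We have $\sum_km_k<j$, since otherwise $\|x\star z\|_{(j)}\ge2B_j$. If $x_k>0$, then $z_{m_k+1}<\theta/x_k$, and so $\varphi(\theta/x_k)<m_k+1$. It follows that
\begin{equation}
\label{eq:count}
\sum_{k\le j,\ x_k>0}\varphi(\theta/x_k)\le2j .
\end{equation}
Split the singular value decomposition of each block as $x_k\Lambda(u_k)=H_k+L_k$, where $H_k$ carries the singular values above $\theta$. By \eqref{eq:count},
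\[
\sum_{k\le j}\E\|H_k\|_\tn\le2j\theta,\qquad\sum_{k\le j}\E\|L_kL_k^T\|_F^2\le2j\theta^4 .
\]
The matrix $M=\sum_{k\le j}L_kL_k^T$ has independent summands. Thus
\[
\E M\preceq(\delta/d)\|x\|_2^2\,I\preceq\theta^2I,\qquad\E\|M-\E M\|_F^2\le2j\theta^4,
\]
and hence $\E\|M\|_{(j)}\le j\theta^2+\sqrt j\,\E\|M-\E M\|_F\le3j\theta^2$. By the Cauchy--Schwarz inequality, $\E\|[L_1,\dots,L_j]\|_{(j)}\le\sqrt3\,j\theta$. Adding the three contributions gives $\E\|W\|_{(j)}\le CB_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}(b)]
\emph{Step 1: the profile.} Take $\Pi$ and $T$ from Lemma~\ref{lem:balance}, and define
\[
\Lambda_1(u)=\frac{1}{\sqrt p}\big[T(ue_1^T),\dots,T(ue_p^T)\big],\qquad
\Lambda_2(u)=\frac{1}{\sqrt p}\big[T(ue_1^T)^T,\dots,T(ue_p^T)^T\big].
\]
Since $T^2\preceq T$, for $a=1,2$ we have
\begin{equation}
\label{eq:lam}
\|\Lambda_a(u)\|_F^2=p^{-1}u^T\Tr_2(T^2)\,u\le20\delta\|u\|_2^2 .
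\end{equation}
The sum $\sum_i\Lambda_a(e_i)\Lambda_a(e_i)^T$ equals $p^{-1}\Tr_2(T^2)$ for $a=1$ and $p^{-1}\Tr_1(T^2)$ for $a=2$. Both are at most $20\delta I$. Let $z^{(a)}$ be the profile that Lemma~\ref{lem:profile} assigns to $\Lambda_a/\sqrt{20}$, and put
\[
z_i=z_i^{(1)}+z_i^{(2)}+\sqrt{\delta/d}\,\log^{3/2}(ed/i).
\]
This vector depends only on $\bX$, and $\|z\|_2^2\le C\delta$. We will show that $g(x)\le C\Psi(\bX)f_z(x)$ for all $x$. Dividing $z$ by a constant then gives the theorem.

\emph{Step 2: a random element of the kernel.} We may assume that $x$ is nonzero, nonnegative and sorted. At the cost of a factor of $2$, we may also assume that its nonzero entries are powers of two. Let $\xi_1>\xi_2>\cdots$ be its distinct nonzero values, taken on the index sets $I_1,I_2,\dots$. Choose $x^*\ge0$ with $g^*(x^*)\le1$ and $\langle x,x^*\rangle=g(x)$. By the symmetry of $g^*$, we can take $x^*$ equal to a constant $\xi_\ell^*$ on each $I_\ell$ and zero elsewhere.

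Let $U\in\R^{d\times d}$ and $V\in\R^{p\times d}$ be independent, with i.i.d.\ $N(0,1/d)$ and $N(0,1/p)$ entries, respectively. Let $U_\ell$ and $V_\ell$ consist of their columns in $I_\ell$. By \eqref{eq:lam}, the linear map $M\mapsto T(U_\ell M^T)$ on $\R^{p\times|I_\ell|}$ has squared Hilbert--Schmidt norm at most $20\delta p|I_\ell|\,\|U\|_\op^2$.

Fix a large absolute constant $\kappa$. Let $P_\ell$ be the orthogonal projection of $\R^{p\times|I_\ell|}$ that removes the right singular vectors of this map with singular value above $\sqrt{\kappa\delta}$. Then
\begin{equation}
\label{eq:codim}
\Tr(I-P_\ell)\le20p|I_\ell|\,\|U\|_\op^2/\kappa .
\end{equation}
Define
\[
Z=\sum_\ell\xi_\ell\,U_\ell(P_\ell V_\ell)^T,\qquad
Z^*=\sum_\ell\xi^*_\ell\,U_\ell V_\ell^T,\qquad
\Delta=\Pi Z\in\ker\bX .
\]

\emph{Step 3: correlation with $Z^*$.} Let $\Pi_\ell$ be the positive semidefinite operator with quadratic form $M\mapsto\ip{\Pi(U_\ell M^T)}{U_\ell M^T}$. Its norm is at most $\|U\|_\op^2$, and $\E\Tr\Pi_\ell=|I_\ell|\Tr\Pi/d\ge0.3p|I_\ell|$. We average first over $V$ and then use \eqref{eq:codim}:
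\begin{equation}
\label{eq:corr}
\E\ip{\Delta}{Z^*}=\sum_\ell\frac{\xi_\ell\xi_\ell^*}{p}\,\E\Tr(\Pi_\ell P_\ell)
\ge\Big(0.3-\frac{20\,\E\|U\|_\op^4}{\kappa}\Big)\langle x,x^*\rangle\ge0.2\,g(x),
\end{equation}
provided $\kappa$ is large enough.

\emph{Step 4: the norm of $\Delta$.} Put $Y=TZ$. By Lemma~\ref{lem:balance}(ii), $R(\Delta)\le R(Z)+R(Y)$. Given $U$, the matrix $U\Diag(x)V^T$ is the sum of $Z$ and an independent centered Gaussian matrix. Jensen's inequality therefore gives
\[
\E R(Z)^2\le f(x)^2\,\E\big[\|U\|_\op^2\|V\|_\op^2\big]\le Cf(x)^2 .
\]
Let $W_a=[x_1\Lambda_a(u_1),\dots,x_d\Lambda_a(u_d)]$, where the $u_k$ are the columns of $U$. The same decomposition shows that
\[
\E[YY^T\mid U]\preceq W_1W_1^T,\qquad\E[Y^TY\mid U]\preceq W_2W_2^T .
\]
Given $U$, the matrix $Y$ is Gaussian. By the choice of $P_\ell$ and the geometric decay of $\xi_\ell$,
\[
\nu(Y)^2\le\frac{\kappa\delta}{p}\sum_\ell\xi_\ell^2\le\frac{2\kappa\delta x_1^2}{p}.
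\]
Since $\log(ep/j)\le\log(ed/j)\log(ep/d)$ and $\log^{3/2}(ep/d)\le C\sqrt{p/d}$, it follows that
\[
j\,\nu(Y)\log^{3/2}(ep/j)\le Cjx_1z_j\le C\|x\star z\|_{(j)} .
\]

Let $\Xi=1+\max_{a,j}\|W_a\|_{(j)}/B_j(x,z)$. By Lemma~\ref{lem:profile}, $\E\,\Xi^2\le C$. By Property~\ref{prop:kyfan},
\[
\E\big[\|Y\|_{(j)}\mid U\big]+j\nu(Y)\le C\,\Xi\,B_j(x,z)\qquad\text{for all }j\le d.
\]
Apply Property~\ref{prop:simul} conditionally on $U$, and then use \eqref{eq:dom}. We obtain $\E R(Y)^2\le Cf_z(x)^2$, and hence $\E R(\Delta)^2\le Cf_z(x)^2$.

Finally, $S^*(Z^*)\le\|U\|_\op\|V\|_\op$ and $S(\Delta)\le\Psi(\bX)R(\Delta)$. By \eqref{eq:corr} and the Cauchy--Schwarz inequality,
\[
0.2\,g(x)\le\Psi(\bX)\,\E\big[R(\Delta)\|U\|_\op\|V\|_\op\big]\le C\,\Psi(\bX)f_z(x).\qedhere
\]
\end{proof}

\subsection{Bounding the error of Gaussian measurements}
\label{sec:gauss}

\begin{proof}[Proof of Theorem~\ref{theo:main}(c)]
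Condition \eqref{eq:A} is trivial for $z=0$, and \eqref{eq:B} holds by the argument in Section~\ref{sec:upper}. This gives the upper bound.

For the lower bound, let $x$ attain $\Gamma(0)$, with $\|x\|_2=1$. Choose $x^*$ with $g^*(x^*)\le1$ and $\langle x,x^*\rangle=g(x)$. We can take both vectors nonnegative and sorted. By Chebyshev's sum inequality,
\begin{equation}
\label{eq:cheb}
g(x)^2\ge(x_1x_1^*)\cdot\frac{\|x\|_1\|x^*\|_1}{d}\ge\frac{\|x^*\|_2^2}{d}.
\end{equation}
Let $Z$ and $Z^*$ be the $d\times p$ diagonal matrices with diagonals $x$ and $x^*$.

The kernel of a Gaussian design is a uniformly random subspace of dimension $N-n$. So the projection of $Z$ onto the kernel is proportional to a matrix distributed as
\[
\Delta=Z+\tau G_\perp,\qquad G_\perp=G-\ip{G}{Z}Z,\qquad\tau=\frac{\chi_n}{\chi_{N-n}\|G_\perp\|_F},
\]
where the standard Gaussian matrix $G$ and the two chi variables are independent. With probability at least $1-Ce^{-cp}$,
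\[
\tau\le C\sqrt{n+p}/N\le C/\sqrt N,\qquad\|G\|_\op\le3\sqrt p,\qquad|\ip{G}{Z}|\le\sqrt p,
\]
and also $|\ip{G_\perp}{Z^*}|\le c_0\sqrt p\,\|x^*\|_2$ for a small absolute constant $c_0$. On this event, \eqref{eq:cheb} gives $S(\Delta)\ge\ip{\Delta}{Z^*}\ge g(x)/2$. Moreover,
\[
R(\Delta)\le Cf(x)+C\big(\sqrt{\delta/d}+1/d\big)f(\one)\le Cf_0(x),
\]
because $f(\one)/d\le f(x)$. Hence $\Psi(\bX)\ge c\,\Gamma(0)$.
\end{proof}

When the loss $S$ is the operator norm, the maximum in $\Gamma(z)$ is attained at $x=e_1$, since $f_z$ is symmetric and monotone in each $|x_k|$. In that case
\begin{equation}
\label{eq:oploss}
1/\Gamma(z)=f(e_1)+f(z)+\sqrt{\delta/d}\,f(\one).
\end{equation}
In particular, for the Ky Fan norm,
\begin{equation}
\label{eq:kyop}
\err_n\big(\|\cdot\|_{(k)},\|\cdot\|_\op\big)\asymp\frac1{1+\sqrt{\delta k}},\qquad\text{whereas}\qquad
\Gamma(0)=\frac1{1+k\sqrt{\delta/d}} .
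\end{equation}
This pair turns out to be the worst case for Gaussian measurements.

\begin{coro}
\label{cor:gauss}
Let $r=n/p\ge1$. For all unitarily invariant $R,S$, we have $\Gamma(0)\le Cr^{1/4}\err_n(R,S)$. For some pair, $\Gamma(0)\ge cr^{1/4}\err_n(R,S)$.
\end{coro}

\begin{proof}
Note that $r=\delta d$. For $z\in\cZ$, the Cauchy--Schwarz and arithmetic-geometric mean inequalities give
\[
\|x\star z\|_{(j)}\le\sqrt{\delta j}\,\min\{\|x\|_2,\|x\|_{(j)}\}\le\tfrac12r^{1/4}B_j(x,0).
\]
By Lemma~\ref{lem:kyfan}, $f_z\le(1+r^{1/4})f_0$, which proves the first claim. For the second, take $k=\lceil\sqrt{d/\delta}\rceil$ in \eqref{eq:kyop}.
\end{proof}

\subsection{Bounding the error of a universal design under noise}
\label{sec:univ}
The optimal profile depends on $R$ and $S$. We now determine the cost of choosing the design without knowing them. Two elementary facts about profiles are needed.

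\begin{lemm}
\label{lem:elem}
Let $z\in\cZ$.
\begin{enumerate}
\item[(i)] For integers $1\le i_1<i_2\le d$, some $i\in[i_1,i_2]$ satisfies $\|z\|_{(i)}^2\le4\delta i/\log(i_2/i_1)$.
\item[(ii)] Suppose that $z_i\ge\gamma/\sqrt i$ for $i_0\le i\le j$, where $i_0\ge1$. If $h$ has at most $j/(4i_0)$ nonzero entries, then $\|h\star z\|_{(j)}\ge\gamma\sqrt{j/2}\,\|h\|_2$.
\end{enumerate}
\end{lemm}

\begin{proof}
Part (i) follows from Hardy's inequality $\sum_i(\|z\|_{(i)}/i)^2\le4\delta$. For (ii), assume $\|h\|_2=1$, and put $q_l=\lceil\max\{i_0,jh_l^2/2\}\rceil$ for $l$ in the support of $h$. Then $\sum_lq_l\le j$, so
\[
\|h\star z\|_{(j)}\ge\sum_l|h_l|\,q_lz_{q_l}\ge\gamma\sum_l|h_l|\sqrt{q_l}\ge\gamma\sqrt{j/2}.\qedhere
\]
\end{proof}

With noise, the scale of the measurements matters. Call a design \emph{normalized} if $\frac1n\sum_i\|X_i\|_F^2\le N$, and define
\[
\Upsilon(\epsilon)=\max\{g(x):f(x)\le1,\ \|x\|_2\le\epsilon\}.
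\]

\begin{theo}
\label{theo:univ}
Let $r=n/p\ge2$. Consider the worst-case error over $\Theta^*\in\Omega_R$ and $\|\omega\|_2\le\epsilon\sqrt n$ in \eqref{eq:model}.
\begin{enumerate}
\item[(a)] For every normalized design and every decoder, this error is at least $\max\{\err_n(R,S),\Upsilon(\epsilon)\}$.
\item[(b)] There is one normalized design such that, for all unitarily invariant $R,S$ and all $\epsilon\ge0$, the error of \eqref{eq:est} is at most $C\sqrt{\log r}\,\max\{\err_n(R,S),\Upsilon(\epsilon)\}$.
\item[(c)] For every design there is a pair $R,S$ with $\Psi(\bX)\ge c\sqrt{\log r}\,\err_n(R,S)$.
\end{enumerate}
\end{theo}

\begin{proof}
(a) The first term is the case $\omega=0$. Let $x$ attain $\Upsilon(\epsilon)$. A matrix $\Delta$ with singular values $|x_k|$ and uniformly random singular vectors has $\E\|\Delta\|_\bX^2\le\|x\|_2^2$. Hence some such $\Delta$ has $\|\Delta\|_\bX\le\epsilon$. Both $\Delta$ and $-\Delta$ are then consistent with $y=0$.

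(b) Let $z_i=\gamma/\sqrt{\max\{i,1/\delta\}}$, with $\gamma=c\sqrt{\delta/\log r}$ and $c$ small enough that $z\in\cZ$. Any $z'\in\cZ$ has $z_i'\le\sqrt{\delta/i}$, and its entries with $i\le1/\delta$ sum to at most $1$. Therefore
\[
\|x\star z'\|_{(j)}\le\|x\|_{(j)}+C\sqrt{\log r}\,\|x\star z\|_{(j)}.
\]
By Lemma~\ref{lem:kyfan} and \eqref{eq:main}, $\Gamma(z)\le C\sqrt{\log r}\,\err_n(R,S)$.

By Theorem~\ref{theo:main}(a) and Markov's inequality, some realization of the design with profile $z$ satisfies \eqref{eq:A}, \eqref{eq:B} and $\frac1n\sum_i\|X_i\|_F^2\le4N$. We use this realization divided by $2$.

Assume $\epsilon>0$, since Theorem~\ref{theo:det} covers $\epsilon=0$. The error $\Delta=\hat\Theta-\Theta^*$ has $R(\Delta)\le2$ and $\|\Delta\|_\bX\le2\epsilon$. Put $\sigma=\sigma(\Delta)$ and $\tau=C_0\epsilon\sqrt{\log r}$, with $C_0$ large. Any vector $h$ with $0\le h\le\sigma$ and $\|h\|_2\le\tau$ satisfies $g(h)\le C\sqrt{\log r}\,\Upsilon(\epsilon)$. So we may assume that $\|\sigma\|_2>\tau$.

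Write $\sigma=h+x$, where $h=(\sigma_1,\dots,\sigma_{m-1},\sigma_m',0,\dots,0)^T$, $0\le\sigma_m'\le\sigma_m$ and $\|h\|_2=\tau$. It remains to prove $f_z(x)\le Cf(\sigma)$, because this gives $g(x)\le C\Gamma(z)$.

Since $\|\sigma\|_2>\tau$, the noise term in \eqref{eq:B} can be absorbed into the left side. If $\delta j\ge4m$, Lemma~\ref{lem:elem}(ii) gives $\|\sigma\star z\|_{(j)}\ge cC_0\sqrt{\delta j}\,\epsilon$. The noise term in \eqref{eq:A} can then be absorbed as well, and $\|x\star z\|_{(j)}\le C\|\sigma\|_{(j)}$. If $\delta j<4m$, we use $\|x\|_\infty\le\sigma_m$ to obtain
\[
\|x\star z\|_{(j)}^2\le\delta j\,\sigma_m\|\sigma\|_{(j)}\le4\min\{m,j\}\,\sigma_m\|\sigma\|_{(j)}\le4\|\sigma\|_{(j)}^2 .
\]
As in the proof of Theorem~\ref{theo:det}, these bounds imply $f_z(x)\le Cf(\sigma)$.

(c) We may assume that $r$ is large. Let $z$ be the profile from Theorem~\ref{theo:main}(b). By Lemma~\ref{lem:elem}(i), some integer $k$ with $r^{1/3}\le\delta k\le r^{2/3}$ satisfies $\|z\|_{(k)}\le C\sqrt{\delta k/\log r}$. For $R=\|\cdot\|_{(k)}$ and $S=\|\cdot\|_\op$, equation \eqref{eq:oploss} gives
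\[
1/\Gamma(z)\le\sqrt{\delta k}\,\big(2r^{-1/6}+C/\sqrt{\log r}\big).
\]
Comparison with \eqref{eq:kyop} completes the proof.
\end{proof}

\section{Examples}
\label{sec:ex}
We now evaluate \eqref{eq:main}. Several answers can be written using the sparse compatibility constant of \cite{chba16},
\[
\Phi_f(s)=\sup_{\|x\|_0\le s}\frac{f(x)}{\|x\|_2}.
\]
For instance, \eqref{eq:oploss} gives a closed form for every $R$ under operator norm loss:
\[
\err_n(R,\|\cdot\|_\op)\asymp\frac{1}{f(e_1)+\sqrt\delta\,\Phi_f(d)} .
\]

\subsection{Schatten norms and the spectral $k$-support norm}
Suppose that $\Phi_f(d)\le Cf(\one)/\sqrt d$, or that $f(x\star z)\le Cf(x)\|z\|_2$ for all $x,z$. In either case $f_z\asymp f_0$ for all $z\in\cZ$, so Gaussian measurements are optimal for every loss. The Schatten $q$-norm satisfies the first condition if $q\le2$ and the second if $q\ge2$.

The spectral $k$-support norm $\|\cdot\|_{\mathrm{sk}}$ \cite{mcps14} is built from the gauge whose unit ball is the convex hull of the $k$-sparse unit vectors. This gauge is of order $\|x\|_2+\|x\|_1/\sqrt k$ \cite{arfs12}, so the first condition holds. With $s=\max\{k,\lceil n/p\rceil\}$, the function $f_0$ is of order $\sqrt{s/k}$ times the $s$-support norm. Hence, for every unitarily invariant loss,
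\[
\err_n(\|\cdot\|_{\mathrm{sk}},S)\asymp\sqrt{k/s}\ \Phi_g(s).
\]
For Frobenius and operator norm loss, this is of order $\min\{1,\sqrt{kp/n}\}$. The case $k=1$ is the trace norm, and it agrees with the known Frobenius rate \cite{cade97,chku15}.

\subsection{Ky Fan norm}
Let $R=\|\cdot\|_{(k)}$. The rate under operator norm loss is given in \eqref{eq:kyop}. Gaussian measurements can also be suboptimal under Frobenius loss, where the optimal rate contains a logarithm.

\begin{coro}
\label{cor:kyfan}
Let $\rho^2=\log(e+\delta k)/(1+\delta k)$. Then
\[
\err_n\big(\|\cdot\|_{(k)},\|\cdot\|_F\big)\asymp\min\Big\{\frac{\sqrt d}{k}+\rho,\ \frac{\sqrt{d/\delta}}{k}\Big\}.
\]
The Gaussian rate $\Gamma(0)$ is given by the same expression with $\rho$ replaced by $1$.
\end{coro}

\begin{proof}
Here $1/\Gamma(z)=k\sqrt{\delta/d}+\mu(z)$, where
\[
\mu(z)=\min_{\|x\|_2=1}\big(\|x\|_{(k)}+\|x\star z\|_{(k)}\big).
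\]
Since $\mu(0)\asymp\min\{k/\sqrt d,1\}$, the Gaussian rate follows. It remains to show that $\max_{z\in\cZ}\mu(z)\asymp\min\{k/\sqrt d,1/\rho\}$.

If $\delta k\le C$, this follows from $\|x\star z\|_{(k)}\le\sqrt{\delta k}\,\|x\|_{(k)}$. Otherwise put $s=\lceil\rho^{-2}\rceil$, so that $4\le s\le k/4$ and $s\log s\asymp\delta k$.

\emph{Upper bound on $\mu(z)$.} The choice $x=\one/\sqrt d$ gives $\mu(z)\le2k/\sqrt d$. By Lemma~\ref{lem:elem}(i), some $i\in[k/s,k]$ has $\|z\|_{(i)}^2\le C\delta i/\log s$. Let $x$ have $m=\lceil k/i\rceil\le s$ equal nonzero entries. Then $\mu(z)\le\sqrt m+\sqrt m\,\|z\|_{(i)}\le C\sqrt s$.

\emph{A profile attaining the bound.} Put $i_0=k/(4s)$ and $\gamma=c\sqrt{\delta/\log s}$. Let $z_i=\gamma/\sqrt{\max\{i,i_0\}}$ for $i\le k$, and $z_i=0$ otherwise. Then $z\in\cZ$ for small $c$. Let $x$ be a sorted nonnegative unit vector. If $\sum_{l\le s}x_l^2\ge1/2$, Lemma~\ref{lem:elem}(ii) gives $\|x\star z\|_{(k)}\ge c\sqrt s$. Otherwise, the inequality $x_l\le\|x\|_{(k)}/\min\{l,k\}$ gives
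\[
\frac12\le\sum_{l>s}x_l^2\le\|x\|_{(k)}^2\Big(\frac1s+\frac d{k^2}\Big).
\]
In both cases $\|x\|_{(k)}+\|x\star z\|_{(k)}\ge c\min\{k/\sqrt d,\sqrt s\}$.
\end{proof}

For $p=d$, $k=d^{2/3}$ and $n=d^{5/3}$, the optimal error is of order $d^{-1/6}\sqrt{\log d}$. The Gaussian rate and the Frobenius radius of $\Omega_R$ are both of order one. This is the example from Section~\ref{sec:intro}.

\section{Conclusions}
\label{sec:conc}
Up to absolute constants, the best that $n\le dp/2$ exact linear measurements can do under unitarily invariant norms is described by a single vector $z\in\R^d$. Every design is limited by one such profile, and every profile is achieved by random sums of Kronecker products. This determines the optimal error for all pairs of norms, and it shows that Gaussian measurements are optimal precisely when $\Gamma(0)\asymp\min_z\Gamma(z)$. We have not treated the range $n>dp/2$, nor minimax rates under stochastic noise. For bounded noise, our upper and lower bounds for a given pair of norms differ by a factor of order $\sqrt{\log(n/p)}$.

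\end{document}
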